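\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bd}{\hat{\mathbf{d}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[A cube-root law for single-pass SAR]{Off-Grid Targets in Three Dimensions from a Single SAR Pass: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single pass of synthetic aperture radar (SAR) measures the Fourier transform of a three-dimensional scene on a two-dimensional cone only. We consider isotropic point targets in the far field, a fixed frequency band of positive width, and a fixed smooth curve of look directions with nonzero geodesic curvature somewhere. For any $\kappa>0$, Basis Pursuit (BP) over measures is proved to recover, exactly and stably, every scene of $s$ off-grid targets separated by $C_\kappa s^{1/3+\kappa}$ wavelengths. The amplitudes and the size of the scene are arbitrary. For circular passes the exponent $1/3$ is optimal, both for BP and for stable recovery by any method. For scenes of radius $D$ the guarantee persists, with high probability and uniformly in the scene, when only $O(s\log^2(2s)\log(sD))$ random samples are taken. The proof gives each target its own set of sub-apertures, selected by means of the decoupling inequality for the cone.
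\end{abstract}
\maketitle

\section{Introduction}

A radar scene is often well described by a limited number of scattering centers, and compressed sensing (CS) offers ways to locate them from incomplete data. The centers do not lie on an imaging grid. Fannjiang and Tseng \cite{FT} treated off-grid targets by adding first-order corrections to the measurement matrix, and gave coherence-based guarantees for ranging and for planar Spotlight SAR. They noted that a three-dimensional guarantee can be formulated in the same way.

In three dimensions, however, the data are of a different nature. An aircraft flies along a curve, so one pass covers only a cone in Fourier space. The point spread function then has strong sidelobes along the dual cone. For a circular pass, stationary phase shows that two targets $\Delta$ wavelengths apart can have correlation of order $\Delta^{-1/2}$, even with complete data from the pass. A mutual coherence condition for $s$ targets therefore requires $\Delta\gtrsim s^2$ in the worst case.

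The point spread function of circular SAR is studied in \cite{ICK,MP}, and sparse three-dimensional imaging algorithms in \cite{AEM}. The theory of gridless recovery \cite{CF,TBSR,PKP} rests on well localized kernels, such as those supplied by full-dimensional frequency sets. The closest recovery result known to us is that of Dossal, Duval and Poon \cite{DDP}, who sample along radial lines and use looks in which the projected targets are resolved. A range profile of a cubic array with spacing $\Delta$ has $O(\Delta s^{1/3})$ cells, so such looks can exist only if $\Delta\gtrsim s^{2/3}$.

How far apart must $s$ arbitrarily placed targets be for one pass to determine them stably? We show that $\Delta\gtrsim s^{1/3+\kappa}$ suffices for BP, for every curved pass and every $\kappa>0$ (Theorem \ref{thm1} and Corollary \ref{cor1}). Near this separation the range cells of a cubic array hold at least of order $s^{1/3-\kappa}$ targets on average, in every look. For circular passes no smaller exponent is possible (Theorem \ref{thm2}). In terms of the scene radius $D$, the worst-case resolution of single-pass circular SAR is thus $D^{1/2+o(1)}$ wavelengths. The constants depend on the pass and on the fractional bandwidth, both of which are held fixed.

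The method is described in Section \ref{sec3}. We do not bound all the sidelobes of a target. Instead each target may discard half of its sub-apertures, and we show that the sidelobes which remain have small total weight. This leads to incidences between points and thin planks, a subject initiated by Wolff \cite{Wolff}. Our plank estimate (Lemma \ref{lem2}) is a variant of the one of Maldague and Ortiz \cite{MO} for well-spaced circles. Its proof follows the high-low method of \cite{GSW,GGM,MO} and uses the decoupling theorem of Bourgain and Demeter \cite{BD}. Such estimates lose a small power, whereas exact recovery needs a gain. The main new step, Lemma \ref{lem3}, obtains that gain. Its role resembles that of lossless expansion in combinatorial CS \cite{BGIKS}.

Section \ref{sec4} treats circular SAR and Section \ref{sec5} sparse random sampling (Theorem \ref{thm3}). We conclude in Section \ref{sec6}. The proofs are in the appendices.

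\section{Single-pass signal model}\label{sec2}

Let the reflectivity $\rho$ be a finite complex measure on $\RR^3$, with total variation $\|\rho\|_1$. Write $\ee(u)=e^{2\pi i u}$ and $\cF[\rho](\xi)=\int\ee(-\xi\cdot\br)\,d\rho(\br)$. We use the far-field tomographic model of Spotlight SAR \cite{MOJ,FT}:
\begin{equation}\label{model}
Y=\cA\rho+E,\qquad \cA\rho(\nu,\theta)=\cF[\rho](\nu\bd(\theta)),\qquad (\nu,\theta)\in\Omega=[\nu_0,\nu_*]\times\Theta .
\end{equation}
Here $\Theta$ is a compact interval, $\bd:\Theta\to S^2$ is the smooth curve of look directions, $0\le\nu_0<\nu_*$, and $E$ is noise. We choose the unit of length so that $\nu_*=1$. The norm $\|\cdot\|_2$ of the data refers to the uniform probability measure on $\Omega$.

We call the pass \emph{curved} if
\begin{equation}\label{curved}
\det\big(\bd(\theta_0),\bd'(\theta_0),\bd''(\theta_0)\big)\neq0\quad\text{for some interior point }\theta_0\in\Theta.
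\end{equation}
Some such condition is needed. On a straight pass the looks are coplanar, and displacements normal to their plane leave the data unchanged.

The gridless form of BP is
\begin{equation}\label{bp}
\min\|\hat\rho\|_1\quad\text{subject to}\quad\|\cA\hat\rho-Y\|_2\le\epsilon,
\end{equation}
where $\hat\rho$ ranges over all finite complex measures on $\RR^3$.

\subsection{Off-grid targets}
Our hypothesis on the target positions is more flexible than a minimum separation.

\begin{definition}
A nonempty set $X\subset\RR^3$ is \emph{$(s,L)$-spread} if it has at most $s$ points and
\begin{equation}\label{spread}
\#\{x'\in X\setminus\{x\}:|x'-x|\le Lu\}\le u+\frac{u^3}{s}\qquad\text{for all }x\in X,\ u>0 .
\end{equation}
\end{definition}

Taking $u=1/2$ shows that distinct points are more than $L/2$ apart. Conversely, $s$ points with mutual distances at least $\Delta$ are $(s,L)$-spread with
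\begin{equation}\label{sepL}
L=\Delta s^{-1/3}/3 .
\end{equation}
Indeed the count in \eqref{spread} vanishes if $Lu<\Delta$. Otherwise a volume comparison bounds it by $(3Lu/\Delta)^3=u^3/s$.

Let $B_x$ be the unit ball around $x\in X$, and let $d_X(\br)=\min\{1,\dist(\br,X)\}$. As in \cite{CF2,TBR}, we measure an error $h$ by
\begin{equation}\label{N}
N_X(h)=\sum_{x\in X}\Big(|h(B_x)|+\Big|\int_{B_x}(\br-x)\,dh(\br)\Big|\Big)+\int d_X^2\,d|h| .
\end{equation}
The terms account for amplitude errors, offset errors and mass placed away from the targets. If the balls $B_x$ are disjoint, $N_X(h)=0$ only for $h=0$.

\subsection{Performance guarantee for BP}

\begin{theorem}\label{thm1}
Suppose the pass is curved, and let $\kappa>0$. There is a constant $C$, depending only on $\kappa$, $\bd$ and $\nu_0$, with the following property. Let $X$ be $(s,L)$-spread with $L\ge Cs^\kappa$. Then for every $\rho$ supported in $X$ and every finite complex measure $\hat\rho$ on $\RR^3$,
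\begin{equation}\label{main}
N_X(\hat\rho-\rho)\le C\Big[\big(\|\hat\rho\|_1-\|\rho\|_1\big)_++\sqrt s\,\|\cA(\hat\rho-\rho)\|_2\Big].
\end{equation}
In particular, $\rho$ is the unique solution of \eqref{bp} when $E=0$ and $\epsilon=0$. If $\|E\|_2\le\epsilon$, every solution satisfies $N_X(\hat\rho-\rho)\le2C\sqrt s\,\epsilon$.
\end{theorem}

We prove this in Appendix \ref{appD}.

\begin{corollary}\label{cor1}
Suppose the pass is curved, and let $0<\kappa<1/2$. There is $C'=C'(\kappa,\bd,\nu_0)$ such that the conclusions of Theorem \ref{thm1} hold for every scene of $s$ targets with mutual distances at least $\Delta$, provided that either
\begin{enumerate}
\item[(i)] $\Delta\ge C's^{1/3+\kappa}$, or
\item[(ii)] the targets lie in a ball of radius $D\ge1$ and $\Delta\ge C'D^{1/2+\kappa}$.
\end{enumerate}
\end{corollary}

Case (i) follows from \eqref{sepL}. In case (ii) we have $s^{1/3}\le1+2D/\Delta\le3D^{1/2-\kappa}$, which reduces it to (i) after enlarging $C'$.

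\begin{remark}
Theorem \ref{thm1} also covers much closer targets. Targets on $k$ straight lines, such as edges or wires, are $(s,L)$-spread once they are $3kL$ apart. For fixed $k$ they therefore need a separation of order $s^\kappa$ only.

Also, $s$ independent uniform points in a ball of radius $D$ are $(s,L)$-spread with probability $1-O(\delta)$, where $\delta=L^3s^2/D^3$. To see this, let $u_j+u_j^3/s=j$. A given point has at least $j$ neighbors within distance $Lu_j$ with probability at most $(e\delta u_j^3/(sj))^j\le(e\delta)^jj^2/s$, and we sum over $j$ and over the points. So for any fixed $\eta>0$, BP recovers $D^{3/2-\eta}$ randomly placed targets with probability tending to one as $D\to\infty$.
\end{remark}

\begin{remark}
The proof uses \eqref{curved} but not $|\bd|=1$. Theorem \ref{thm1} thus also holds for $\bd(\theta)=(1,\theta,\theta^2/2)$. This is the start-stop model for a stationary radar observing targets of unknown range, radial velocity and radial acceleration, with $\theta$ the slow time.
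\end{remark}

\section{Sub-aperture selection}\label{sec3}

Below, $C$ and $c$ denote positive constants which may depend on $\kappa$, $\bd$ and $\nu_0$. Further dependence is shown by subscripts.

\subsection{Normal form}
Expand $\bd(\theta)=c_0(\theta)\bd(\theta_0)+c_1(\theta)\bd'(\theta_0)+c_2(\theta)\bd''(\theta_0)$. Near $\theta_0$ the ratio $c_1/c_0$ is a coordinate, and $c_2/c_0=\Phi(c_1/c_0)$ with $\Phi$ smooth and $\Phi''(0)=1$. Fix $\nu_1\in(\nu_0,1)$ and a small $u_0>0$, and put
\[
t=\frac{c_1}{u_0c_0},\qquad\lambda=\frac{\nu c_0}{\nu_1},\qquad\varphi(t)=\frac{3\Phi(u_0t)}{2u_0^2},\qquad\gamma(t)=(1,t,\varphi(t)).
\]
Then $1\le\varphi''\le2$ on $[-4,4]$, and $\nu\bd(\theta)\cdot\br=\lambda\gamma(t)\cdot\bM\br$ for a fixed invertible matrix $\bM$. If $\Lambda=[1,1+\beta]$ with $0<\beta\le1$ small, the rectangle $\Omega'=\Lambda\times[-4,4]$ corresponds diffeomorphically to a part of $\Omega$.

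In this section and in Appendices \ref{appA}--\ref{appD} we use the coordinates $z=(z_0,z_1,z_2)=\bM\br$. An $(s,L)$-spread set becomes $(s,cL)$-spread. The range history of $z$ is
\[
p_z(t)=\gamma(t)\cdot z=z_0+z_1t+z_2\varphi(t).
\]
It is convex or concave, and for $|t|\le4$
\begin{equation}\label{jet}
|z_2|\le|p_z''(t)|\le2|z_2|,\qquad c|z|\le|p_z(t)|+|p'_z(t)|+|z_2|\le C|z| .
\end{equation}

\subsection{Sidelobes and planks}
Let $w\ge1$ be a power of two and let $\cT_w=\{j/w:0\le j<w\}$. Each $t\in\cT_w$ labels the sub-aperture $[t-1/w,t+1/w]$. Given $H\ge1$, define its \emph{sidelobe region}
\[
\Gamma_{t,w}=\{z:\ |p_z(\tau)|\le H\text{ and }|p_z'(\tau)|\le Hw\text{ for some $\tau$ with }|\tau-t|\le2/w\}.
\]
The point spread function of the sub-aperture is negligible outside this region.

\begin{lemma}\label{lem1}
Let $b$ be smooth and supported in $\Lambda\times[-1,1]$. If $z\notin\Gamma_{t,w}$, then for every $k\geq 1$
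\[
\Big|\iint b(\lambda,v)\,\ee\big(-\lambda p_z(t+v/w)\big)\,d\lambda\,dv\Big|\le C_k\|b\|_{C^k}H^{-k}.
\]
\end{lemma}

The part of $\Gamma_{t,w}$ near the origin lies in a dilate of the \emph{plank}
\[
T_{t,w}=\{z:\ |p_z(t)|\le1,\ |p_z'(t)|\le w,\ |z_2|\le w^2\}.
\]
Taylor's formula gives
\begin{equation}\label{shift}
T_{\tau,w}\subset(1+k)^2T_{t,w}\qquad\text{if }|\tau-t|\le k/w .
\end{equation}
Given $A\ge1$, partition $\RR^3$, for each $t\in\cT_w$, into a lattice of half-open translates of $AT_{t,w}$. We call them \emph{tiles}. Each tile carries its label $t$, and $T_t(x)$ denotes the tile with label $t$ that contains $x$. Balls $B(x,r)$ are closed.

\begin{lemma}\label{lem2}
Let $S\subset\RR^3$ be a nonempty finite set such that
\begin{equation}\label{KT}
\#\big(S\cap B(x,Aa)\big)\le a+a^2/w\qquad\text{for all }x\in S,\ 1\le a\le w^2 .
\end{equation}
For every nonnegative function $f$ on the tiles there are numbers $f^*(x)\geq 0$, $x\in S$, such that $f(T_t(x))\le f^*(x)$ for all but at most $w/8$ values of $t\in\cT_w$, and
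\[
\sum_{x\in S}f^*(x)\le C_\eta w^\eta\log(2\#S)\,\frac1w\sum_Tf(T)\qquad\text{for every }\eta>0 .
\]
\end{lemma}

The next lemma takes the place of a coherence bound. The measure $\mu$ will describe where the reconstruction error lies.

\begin{lemma}\label{lem3}
Let $L=H^7$ with $H$ larger than a suitable constant, let $s\le L^{1/\kappa}$, and let $X$ be $(s,L)$-spread. There are powers of two $w(x)$, $x\in X$, with the following property. For every finite positive measure $\mu$ on $\RR^3$ there are sets $G_x\subset\cT_{w(x)}$ with $\#G_x\ge w(x)/2$ and
\begin{equation}\label{select}
\sum_{x\in X}\max_{t\in G_x}\mu\{z:\ z-x\in\Gamma_{t,w(x)},\ |z-x|\ge L/4\}\le H^{-1/2}\|\mu\|_1 .
\end{equation}
\end{lemma}

Lemmas \ref{lem1}--\ref{lem3} are proved in Appendices \ref{appA}--\ref{appC}. The gain in \eqref{select} has two sources. A point of a plank that is far from the center stays in an enlarged plank for many neighboring values of $t$, so for most $t$ the plank carries much less mass than its enlargement. The rest of the sidelobe region is controlled by adapting $w(x)$ to the density of targets near $x$. The sets $G_x$ are used only in the analysis; BP does not need to know them.

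\section{Circular SAR}\label{sec4}

A circular pass at elevation $0<\psi<\pi/2$ has
\begin{equation}\label{circle}
\bd(\theta)=(\cos\psi\cos\theta,\cos\psi\sin\theta,\sin\psi).
\end{equation}
The determinant in \eqref{curved} is $\cos^2\psi\sin\psi$, so Theorem \ref{thm1} applies to every arc of positive length. The following converse holds even for the full circle and the full band $0\le\nu\le1$.

\begin{theorem}\label{thm2}
Consider the pass \eqref{circle}. Let $\Delta\ge1$ and let $M\ge4$ be an even integer. There is a scene $\rho$ of $s\le(43M\Delta)^3$ targets, with mutual distances at least $\Delta$, largest amplitude $1$, and support in a ball of radius $C_\psi M\Delta^2$, and there is a measure $\rho'$ on $\RR^3$, such that
\[
\cA\rho'=\cA\rho,\qquad\|\rho'\|_1\le20\pi^{-M}\|\rho\|_1 .
\]
In particular, $\sup|\cA\rho|\le20\,s\,\pi^{-M}$.
\end{theorem}

The proof is in Appendix \ref{appE}. It uses a congruence obstruction to lattice points near a conic, of the kind familiar in Diophantine approximation \cite{BDV}.

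With $M=4$, BP fails on noiseless data for a scene with $\Delta\ge s^{1/3}/172$ and radius $O(\Delta^2)$. Now take $M\approx\Delta^\eta$ for a small $\eta>0$. The scene has $O(\Delta^{3+3\eta})$ targets and radius $O(\Delta^{2+\eta})$, yet its data are smaller than every negative power of $\Delta$. No method can then distinguish it from the empty scene under bounded noise of polynomially small size. Hence neither exponent in Corollary \ref{cor1} can be lowered for circular passes.

\section{Sparse sampling}\label{sec5}

Let $(\nu_i,\theta_i)$, $i=1,\dots,m$, be independent and uniform in $\Omega$. This is SAR scheme A of \cite{FT} with one frequency per look, applied to the pass $\bd$. Put
\[
\|Y\|_{(m)}^2=\frac1m\sum_{i=1}^m|Y(\nu_i,\theta_i)|^2 .
\]

\begin{theorem}\label{thm3}
Suppose the pass is curved, and let $\kappa>0$. There are $C,c>0$, depending only on $\kappa$, $\bd$ and $\nu_0$, with the following property. Let $D\ge2$ and
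\[
m\ge Cs\log^2(2s)\log(sD).
\]
With probability at least $1-2e^{-cm/s}$, inequality \eqref{main} holds with $\|\cdot\|_{(m)}$ in place of $\|\cdot\|_2$, simultaneously for all $(s,L)$-spread sets $X\subset B(0,D)$ with $L\ge Cs^\kappa$, all $\rho$ supported in $X$, and all $\hat\rho$ supported in $B(0,D)$.
\end{theorem}

The proof is in Appendix \ref{appF}. The number of samples is optimal up to the logarithms, since $s$ amplitudes cannot be determined from fewer than $s$ linear measurements.

\begin{remark}
The bound also applies to finite-dimensional BP on a fine grid. Moving the targets to a grid of spacing $\ell$ changes the data by at most $2\pi\ell\|\rho\|_1$ and does not increase $\|\rho\|_1$. If the moved targets lie in $B(0,D)$, BP over the grid points in that ball, with tolerance $\epsilon+2\pi\ell\|\rho\|_1$, therefore has error $O(\sqrt s(\epsilon+\ell\|\rho\|_1))$. The coherence of the refined grid does not enter.
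\end{remark}

\section{Conclusion}\label{sec6}

For a fixed curved pass and a fixed band of positive width, BP recovers any $s$ isotropic off-grid targets in three dimensions at separation of order $s^{1/3+\kappa}$. For bounded scenes it does so from a nearly linear number of random samples. For circular passes the exponent $1/3$ is the threshold for stable recovery.

The result is asymptotic. The constants come from decoupling and are not intended for system design, and we have not tracked their growth as the fractional bandwidth tends to zero. We do not know whether the factor $s^\kappa$ can be removed, or whether some non-circular pass admits an exponent below $1/3$. It is also open whether a greedy method, such as the support-constrained pursuit of \cite{FT}, reaches the same threshold.

\appendix

\section{Proof of Lemma \ref{lem1}}\label{appA}

\begin{proof}
Let $P(v)=p_z(t+v/w)$ and $u=|z_2|/w^2$. On $[-2,2]$ we have
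\[
\max\{|P|,|P'|\}>H,\qquad u\le|P''|\le2u,\qquad|P^{(j)}|\le C_ju\quad(j\ge2).
\]
If $|P'|\ge\max\{u,H/8\}$ on $[-1,1]$, we integrate by parts $k$ times in $v$. This covers the case $u\le H/8$, $|P'(0)|>H/2$. It also covers the case where $u>H/8$ and $P'$ has no zero in $[-2,2]$.

If $u\le H/8$ and $|P'(0)|\le H/2$, then $|P'|\le3H/4$ on $[-1,1]$. Hence $|P|>H$ there, and we integrate by parts in $\lambda$.

It remains to treat $u>H/8$ with $P'(v_0)=0$ for some $|v_0|\le2$. Then $|P(v_0)|>H$. Taylor's formula gives $P(v)=P(v_0)\pm u\,y(v)^2$, where
\[
y(v)=(v-v_0)\Big(\frac1u\int_0^1(1-\sigma)\,|P''(v_0+\sigma(v-v_0))|\,d\sigma\Big)^{1/2}.
\]
The expression under the root lies in $[1/2,1]$. Each derivative of $y$ is uniformly bounded, and $y'=|P'|/(2u|y|)\ge1/2$. The substitution $V=\lambda^{1/2}y(v)$ turns the integral into
\[
\int\ee(\mp uV^2)\int\tilde b(\lambda,V)\,\ee(-\lambda P(v_0))\,d\lambda\,dV,
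\]
where $\tilde b$ has uniformly bounded support and $\|\tilde b\|_{C^k}\le C_k\|b\|_{C^k}$. Integration by parts in $\lambda$ finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem2}}\label{appB}

For each $t$ we use the frequency coordinates defined by $\xi=\zeta_0\gamma(t)+\zeta_1\gamma'(t)+\zeta_2(0,0,1)$, that is,
\begin{equation}\label{zeta}
\zeta_0=\xi_0,\qquad\zeta_1=\xi_1-t\xi_0,\qquad\zeta_2=\xi_2-\varphi(t)\xi_0-\varphi'(t)\zeta_1 .
\end{equation}
For fixed $\xi$ we have $\partial_t\zeta_2=-\varphi''(t)\zeta_1$. We need the following form of decoupling.

\begin{proposition}[\cite{BD,PS}]\label{dec}
Let $0<\sigma\le1$, and let $I$ run over the intervals $[j\sigma,(j+1)\sigma)$ that meet $[0,1)$. Let $F_I$ be Schwartz functions on $\RR^3$ with Fourier support in
\[
\Big\{\tfrac12\le|\xi_0|\le2,\quad\tfrac{\xi_1}{\xi_0}\in[-2,3],\quad\dist\big(\tfrac{\xi_1}{\xi_0},I\big)\le4\sigma,\quad\big|\tfrac{\xi_2}{\xi_0}-\varphi\big(\tfrac{\xi_1}{\xi_0}\big)\big|\le18\sigma^2\Big\}.
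\]
Then $\|\sum_IF_I\|_6\le C_\eta\sigma^{-\eta}(\sum_I\|F_I\|_6^2)^{1/2}$ for every $\eta>0$.
\end{proposition}

For the circular cone this is \cite[Theorem 1.2]{BD}. We recall the standard iteration (\cite{PS}, \cite[Sections 7 and 8]{BD}) that derives it for general $\varphi$ from decoupling for the parabola. The latter \cite[Theorem 1.1]{BD} states that the same inequality holds in the plane, with constant $C_\eta K^\eta$, for boundedly overlapping $O(K^{-1})\times O(K^{-2})$ rectangles along a bounded arc of a parabola.

Let $K=\lceil\sigma^{-\eta}\rceil+1$. If $\sigma>K^{-2}$, the triangle inequality suffices. Otherwise, at a cost $O(K^5)$, we restrict $\xi_0$ to within $K^{-2}$ of a number $\bar\xi_0$ and group the $I$ into intervals of length $\sigma K^j\in(K^{-3},K^{-2}]$. Consider a group of length $\ell$ with $K\sigma\le\ell\le K^{-2}$, and use the coordinates \eqref{zeta} at one of its points. On its Fourier support,
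\[
\zeta_2=\varphi''(t)\zeta_1^2/(2\bar\xi_0)+O(\ell^2K^{-2}).
\]
Planar decoupling in $(\zeta_1/\ell,\zeta_2/\ell^2)$, with the theorems of Fubini and Minkowski, splits the group into $K$ parts at a cost $C_\eta K^\eta$. At most $1/\eta$ steps reach length $\sigma$. The total cost is $O_\eta(K^6)$, and $\eta$ is arbitrary.

\begin{proof}[Proof of Lemma \ref{lem2}]
By dilation we may assume $A=1$. Consider any family of $W<\infty$ tiles, and let $k(x)$ be the number of them that contain $x$. We claim that
\begin{equation}\label{L6}
\sum_{x\in S}k(x)^6\le C_\eta w^{5+\eta}W .
\end{equation}
This implies the lemma. Let $f^*(x)$ be the $\lceil w/8\rceil$-th largest of the values $f(T_t(x))$. Applying \eqref{L6} to the tiles with $f(T)\ge\alpha$ gives
\[
\#\{x\in S:f^*(x)\ge\alpha\}\le C_\eta w^{\eta-1}\alpha^{-1}\sum_Tf(T).
\]
So the $j$-th largest value of $f^*$ is at most $C_\eta w^{\eta-1}j^{-1}\sum_Tf(T)$, and we sum over $j\le\#S$.

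We turn to \eqref{L6}. By \eqref{KT} and a covering argument, every ball of radius $r\in[1,w^2]$ contains at most $C(r+r^2/w)$ points of $S$. If $F$ has Fourier support in $B(0,C/r)$, then $F=F*\phi_r$ for an $L^1$-normalized dilate $\phi_r$ of a fixed Schwartz function. Hence $|F|^6\le C|F|^6*|\phi_r|$, and
\begin{equation}\label{samp}
\sum_{x\in S}|F(x)|^6\le C(r+r^2/w)\,r^{-3}\|F\|_6^6 .
\end{equation}

Fix a Schwartz function $\Psi\ge0$ with $\Psi\ge1$ on $[-1,1]^3$ and Fourier support in $[-1,1]^3$. Let the family contain $W_t$ tiles with label $t$, with centers $z_T$. Define
\[
F_t(z)=\sum_T\Psi\big(p_{z-z_T}(t),\,p'_{z-z_T}(t)/w,\,(z-z_T)_2/w^2\big),
\]
the sum running over those tiles. Then $k\le\sum_tF_t$, and
\begin{equation}\label{Ft}
\|F_t\|_\infty\le C,\qquad\|F_t\|_2^2\le Cw^3W_t .
\end{equation}
The Fourier support of $F_t$ lies in $|\zeta_0|\le1$, $|\zeta_1|\le1/w$, $|\zeta_2|\le1/w^2$.

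Use smooth dyadic partitions of unity in $\zeta_0$ and $\zeta_1$ to write $F_t=\sum_{a,b}F_t^{a,b}$. Here $a\in[1,w^2]$ and $b\in[w,w^2]$ are powers of two, and on the Fourier support of $F_t^{a,b}$
\[
\frac1{2a}\le|\zeta_0|\le\frac2a,\qquad\frac1{2b}\le|\zeta_1|\le\frac2b .
\]
The respective lower bound is omitted when $a=w^2$ or $b=w^2$. The multipliers are Fourier transforms of measures of bounded mass, so each piece obeys \eqref{Ft}. There are $O(\log^2(2w))$ pairs $(a,b)$. It therefore suffices to prove \eqref{L6} with $k$ replaced by $|F|$, where $F=\sum_tF_t^{a,b}$.

A given $\xi$ lies in the Fourier support of $F_t^{a,b}$ for at most $Cb/w$ values of $t$. This is trivial if $b=w^2$. Otherwise the condition $|\zeta_1|\ge1/(2b)$ defines at most two intervals of $t$. On each, $\zeta_2$ is monotone with $|\partial_t\zeta_2|\ge1/(2b)$, so $|\zeta_2|\le w^{-2}$ only on a subinterval of length at most $4b/w^2$. By Plancherel's theorem and $\|\cdot\|_6^6\le\|\cdot\|_\infty^4\|\cdot\|_2^2$, any interval $I$ of length $\sigma\ge1/w$ satisfies
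\begin{equation}\label{block}
\Big\|\sum_{t\in I}F_t^{a,b}\Big\|_6^6\le C(\sigma w)^4\min\{b/w,\sigma w\}\,w^3\sum_{t\in I}W_t .
\end{equation}

\emph{Case $a\ge b$.} The Fourier support of $F$ lies in $B(0,C/b)$. Taking $\sigma=1$ in \eqref{block} gives $\|F\|_6^6\le Cbw^6W$. Since $b\ge w$, inequality \eqref{samp} with $r=b$ gives $\sum_S|F|^6\le Cw^5W$.

\emph{Case $a<b$.} Put $\sigma=\max\{a/b,\sqrt a/w\}\in[1/w,1]$. On the Fourier support of $F^{a,b}_t$ we have $1/2\le a|\xi_0|\le2$ and
\[
\Big|\frac{\xi_1}{\xi_0}-t\Big|\le\frac{4a}b\le\min\{2,4\sigma\},\qquad
\Big|\frac{\xi_2}{\xi_0}-\varphi\Big(\frac{\xi_1}{\xi_0}\Big)\Big|\le\frac{2a}{w^2}+\Big(\frac{4a}b\Big)^2\le18\sigma^2 .
\]
Proposition \ref{dec} applies after a dilation. With H\"older's inequality and \eqref{block}, it gives
\[
\|F\|_6^6\le C_\eta w^\eta\sigma^2\min\{b/w,\sigma w\}\,w^7W .
\]
We now apply \eqref{samp} with $r=a$. If $\sigma=a/b$, then $\|F\|_6^6\le C_\eta w^{6+\eta}a^2W/b$, and we use $a+a^2/w\le2ab/w$. If $\sigma=\sqrt a/w$, then $\|F\|_6^6\le C_\eta w^{5+\eta}a^{3/2}W$, and we use $a+a^2/w\le2a^{3/2}$. Either way $\sum_S|F|^6\le C_\eta w^{5+\eta}W$.
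\end{proof}

\section{Proof of Lemma \ref{lem3}}\label{appC}

\begin{proof}
Put $A=27H^3$, so that $2A\le L$. Let $w_*$ be the power of two in $[sH^2,2sH^2)$. Note that $s\le w_*\le H^C$. Define $w(x)$ as the largest power of two $w\le w_*$ for which
\[
\#\big(X\cap B(x,Aa)\big)\le a+a^2/w\qquad\text{for all }1\le a\le w^2 .
\]
The value $w=1$ qualifies. Fix $w$ such that $X_w=\{x:w(x)=w\}$ is nonempty. This set satisfies \eqref{KT}.

For $x\in X_w$ and $t\in\cT_w$, write the measure in \eqref{select} as $\mu^{\rm near}_x(t)+\mu^{\rm far}_x(t)$, according to whether $y=z-x$ has $|y_2|\le Hw^2$ or $|y_2|>Hw^2$.

\smallskip
\emph{Step 1: the near part.} By \eqref{shift}, every $y$ counted in $\mu_x^{\rm near}(t)$ lies in $9HT_{t,w}$, and $|y|\ge L/4$. Let $\mu^+_x(t)=\mu(x+AT_{t,w})\ge\mu_x^{\rm near}(t)$. We show that, with $0/0=0$,
\begin{equation}\label{ratio}
\frac1w\sum_{t\in\cT_w}\frac{\mu^{\rm near}_x(t)}{\mu^+_x(t)}\le\frac{C\log H}H .
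\end{equation}

For each such pair $(y,t)$, let $\ell(y,t)$ be the largest number $\ell=2^j/w$, $j\ge0$, with
\[
|p_y'(t)|\,\ell\le9H,\qquad|y_2|\,\ell^2\le9H .
\]
By \eqref{jet} we have $\max\{|p'_y(t)|,|y_2|\}\ge cL$. Hence $\ell\le C(H/L)^{1/2}\le1/H$, and $\ell$ takes $O(\log H)$ values. We need two facts.

First, for given $y$ and $\ell$, at most $C\ell w$ values of $t$ have $\ell(y,t)=\ell$. Indeed, maximality gives $|y_2|>9H/(4\ell^2)$ or $|p_y'(t)|>9H/(2\ell)$. In the first case, convexity and \eqref{jet} show that $\{|p_y|\le9H\}$ consists of at most two intervals of length at most $8\ell$. In the second case, $t$ lies in $\{|p_y|\le9H,\ |p'_y|>9H/(2\ell)\}$, which consists of at most two intervals of length at most $4\ell$.

Second, if $\ell(y,t)=\ell$ and $|t'-t|\le H\ell$, then $y\in AT_{t',w}$. Indeed
\[
|p_y(t')|\le9H(1+H+H^2)\le A,\qquad|p'_y(t')|\le9H(1+2H)/\ell\le Aw .
\]

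Let $\mu_{x,\ell}(t)$ be the part of $\mu^{\rm near}_x(t)$ with $\ell(y,t)=\ell$. Partition $\cT_w$ into at most $2/(H\ell)$ blocks $I$ of diameter at most $H\ell$. The two facts give
\[
\sum_{t\in I}\mu_{x,\ell}(t)\le C\ell w\min_{t'\in I}\mu^+_x(t').
\]
Dividing by the minimum and summing over $I$ and $\ell$ proves \eqref{ratio}.

Let $f_1(T)=\mu(3T)$, where $3T$ is the concentric dilate of the tile $T$. Then $\mu_x^+(t)\le f_1(T_t(x))$ and $\sum_Tf_1(T)\le Cw\|\mu\|_1$. By \eqref{ratio} and Markov's inequality,
\begin{equation}\label{near}
\mu^{\rm near}_x(t)\le CH^{-1}\log H\cdot f_1(T_t(x))
\end{equation}
for all but at most $w/8$ values of $t$.

\smallskip
\emph{Step 2: the far part.} Say that $z$ \emph{hits} a tile $T$ with label $t$ \emph{through} $x$ if $x\in X_w\cap T$ and $y=z-x$ satisfies $y\in\Gamma_{t,w}$ and $|y_2|>Hw^2$. Let $f_2(T)$ be the $\mu$-measure of the set of $z$ that hit $T$. Then $\mu_x^{\rm far}(t)\le f_2(T_t(x))$. We show that each $z$ hits at most $Cw/H$ tiles, so that
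\begin{equation}\label{far}
\sum_Tf_2(T)\le CH^{-1}w\|\mu\|_1 .
\end{equation}

Fix $z$ and a ball $B$ of radius $b\le w^2$. We first check that
\begin{equation}\label{count}
z\text{ hits at most }C(H+b/w)\text{ tiles through points of }B .
\end{equation}
To each such hit $(x,t)$ attach a number $\tau$ as in the definition of $\Gamma_{t,w}$. Let $r>Hw^2$ be the least value of $|y_2|$ among these hits. Then $r\le|y_2|\le3r$ for all of them. For two hits $(x,t,\tau)$ and $(\tilde x,\tilde t,\tilde\tau)$, with $\tilde y=z-\tilde x$, we have by \eqref{jet}
\[
r|\tau-\tilde\tau|\le|p_y'(\tau)-p'_y(\tilde\tau)|\le|p_y'(\tau)|+|p'_{\tilde y}(\tilde\tau)|+|p'_{x-\tilde x}(\tilde\tau)|\le2Hw+Cb .
\]
So the numbers $\tau$ lie in $O(H+b/w)$ intervals of length $w/r\le1/w$. In each occupied interval fix one hit $(\tilde x,\tilde t,\tilde\tau)$. Any hit in the same interval has $|t-\tilde\tau|\le3/w$, which leaves at most seven labels $t$. Taylor's formula also gives $|p_y(\tilde\tau)|\le H+4$ and $|p_y'(\tilde\tau)|\le(H+6)w$. Hence, by \eqref{shift},
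\[
x-\tilde x=\tilde y-y\in8HT_{\tilde\tau,w}\subset128HT_{t,w}\subset AT_{t,w}.
\]
Each interval thus accounts for $O(1)$ tiles, which proves \eqref{count}.

If $w=w_*$, apply \eqref{count} to a unit ball around each target. The total is at most $CHs\le Cw/H$.

If $w<w_*$, then $2w$ does not qualify in the definition of $w(x)$. So each $x\in X_w$ has a number $a_x\in[1,4w^2]$ with
\[
n_x:=\#\big(X\cap B(x,Aa_x)\big)>a_x+a_x^2/(2w).
\]
In particular $n_x\ge2$. By \eqref{spread} and $2A\le L$,
\[
n_x\le2(n_x-1)\le a_x+2(Aa_x/L)^3/s .
\]
Comparing the two bounds gives $1/a_x\le4wA^3/(L^3s)$, and therefore
\[
1+\frac{a_x}w\le\frac{2n_x}{a_x}\le\frac{8wA^3}{L^3}\cdot\frac{n_x}s .
\]
By Vitali's covering lemma there are disjoint balls $B(x_i,Aa_{x_i})$ whose triples cover $X_w$. Disjointness gives $\sum_in_{x_i}\le s$. Cover the $i$-th triple by $O(A^3)$ balls of radius $a_{x_i}/4\le w^2$. By \eqref{count}, the number of tiles hit by $z$ is at most
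\[
CA^3H\sum_i\Big(1+\frac{a_{x_i}}w\Big)\le\frac{CA^6Hw}{L^3}\le\frac{Cw}{H^2}.
\]
This proves \eqref{far}.

\smallskip
\emph{Step 3: selection.} Apply Lemma \ref{lem2} with $S=X_w$ to $f_1$ and to $f_2$. Let $G_x$ consist of the $t$ for which \eqref{near} holds and $f_i(T_t(x))\le f_i^*(x)$ for $i=1,2$. At most $3w/8$ values are excluded. The contribution of $X_w$ to \eqref{select} is at most
\[
\sum_{x\in X_w}\big(CH^{-1}\log H\cdot f_1^*(x)+f_2^*(x)\big)\le C_\eta w^\eta H^{-1}\log^2H\,\|\mu\|_1 .
\]
There are $O(\log H)$ values of $w$, all at most $H^C$. Fix $\eta$ so small that $w^\eta\le H^{1/4}$. Then \eqref{select} holds for all large $H$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{appD}

\begin{proof}
Transport $X$, the measures, the sets $B_x$ and the function $d_X$ by $z=\bM\br$, keeping their names. The $B_x$ are now translates of a fixed ellipsoid. On $B_x$ the function $d_X(z)$ is comparable to $|z-x|$, and it equals $1$ outside $\bigcup_xB_x$. After adjusting $L$ by a constant factor, we may assume the hypotheses of Lemma \ref{lem3} with $H$ as large as we wish. The sets $V_x=\{z:|z-x|<L/4\}$ are disjoint, and $B_x\subset V_x$.

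Let $h=\hat\rho-\rho$, and put
\[
\alpha_x=h(B_x),\qquad\beta_x=\int_{B_x}(z-x)\,dh,\qquad R=\int d_X^2\,d|h|,\qquad N=R+\sum_x(|\alpha_x|+|\beta_x|).
\]
Then $N$ is comparable to the quantity \eqref{N} in the original coordinates. We may assume $N>0$. Let $\mathcal E$ be the $L^2(\Omega')$ norm of $\cF[h](\lambda\gamma(\tau))$. It is at most a constant times the data norm in \eqref{main}. Apply Lemma \ref{lem3} to
\[
\mu=d_X^2|h|+\sum_x\big(|\alpha_x|+|\beta_x|+N/s\big)\delta_x,\qquad\|\mu\|_1\le2N .
\]

\smallskip
\emph{Step 1: kernels.} Fix a smooth probability density $\omega$ supported in $\Lambda\times[-1,1]$, and let
\[
g_x(\lambda,\tau)=\frac{w(x)}{\#G_x}\sum_{t\in G_x}\omega\big(\lambda,w(x)(\tau-t)\big).
\]
This is a probability density on $\Omega'$, with $|\partial_\lambda^i\partial_\tau^jg_x|\le C_{ij}w(x)^j$. For a polynomial $P$ define, with $\xi=\lambda\gamma(\tau)$,
\[
K_x^P(z)=\iint P(\xi)\,g_x(\lambda,\tau)\,\ee(-\xi\cdot(z-x))\,d\lambda\,d\tau .
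\]
Put also
\[
U_x(z)=\frac{\#\{t\in G_x:z-x\in\Gamma_{t,w(x)}\}}{\#G_x}+\frac1{sH}.
\]
By \eqref{select},
\begin{equation}\label{U}
\sum_x\int_{V_x^c}U_x\,d\mu\le4H^{-1/2}N .
\end{equation}
Let $P$ be affine with bounded coefficients. Substitute $\tau=t+v/w(x)$ in each term of $K_x^P$, and apply Lemma \ref{lem1} with a fixed $k\ge1+7/\kappa$, so that $H^{-k}\le1/(sH)$. Terms with $z-x\in\Gamma_{t,w(x)}$ are estimated trivially. Derivatives in $z$ and bounded shifts of $z$ only change the smooth amplitude. Hence
\begin{equation}\label{env}
|\nabla^jK_x^P(z')|\le CU_x(z)\qquad\text{for }0\le j\le2\text{ and }|z'-z|\le\operatorname{diam}B_x .
\end{equation}

\smallskip
\emph{Step 2: the peak of the kernel.} We claim that
\begin{equation}\label{peak}
|K_x^1(x+y)|\le1-c\min\{1,|y|^2\}\qquad\text{for all }y\in\RR^3 .
\end{equation}
Let $y\ne0$. For a suitable real $\vartheta$,
\[
|K_x^1(x+y)|=\iint g_x\cos2\pi(\lambda p_y(\tau)-\vartheta)\le1-8\iint g_x\dist(\lambda p_y(\tau)-\vartheta,\ZZ)^2 .
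\]
Let $\delta>0$ be small. The set of $\tau\in[-4,4]$ with $|p_y(\tau)|\le\delta|y|$ has measure $O(\delta^{1/2})$, because one of $|p_y''|$, $|p_y'|$, $|p_y|$ is at least $c|y|$ on the whole interval. For any other $\tau$, the set of $\lambda\in\Lambda$ with
\[
\dist(\lambda p_y(\tau)-\vartheta,\ZZ)\le\delta^2\min\{1,|y|\}
\]
has measure $O(\delta)$. Since $g_x\le C$, a small fixed $\delta$ makes these exceptional sets carry at most half the mass of $g_x$. This proves \eqref{peak}.

Under the density $g_x$ we have $|K_x^1(x+y)|^2\ge1-4\pi^2\operatorname{Var}(\xi\cdot y)$. By \eqref{peak}, the covariance matrix $\Sigma$ of $\xi$ is therefore at least $cI$. Let $\bar\xi$ be the mean. For $P(\xi)=a+u\cdot(\xi-\bar\xi)$ we get
\[
K_x^P(x)=a,\qquad\nabla K_x^P(x)=-2\pi i(a\bar\xi+\Sigma u).
\]
So any value and gradient at $x$ of size at most $1$ are attained by an affine $P$ with bounded coefficients.

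\smallskip
\emph{Step 3: the basic estimate.} For any affine polynomials $P_x$ with bounded coefficients, the kernels $K_x=K_x^{P_x}$ satisfy
\begin{equation}\label{basic}
\Big|\sum_x\int_{V_x}K_x\,dh\Big|\le C\sqrt s\,\mathcal E+CH^{-1/2}N .
\end{equation}
To see this, expand $K_x$ to first order around $x'$ on each $B_{x'}$ with $x'\ne x$. By \eqref{env},
\[
\Big|\int_{B_{x'}}K_x\,dh\Big|\le CU_x(x')(|\alpha_{x'}|+|\beta_{x'}|)+C\int_{B_{x'}}U_x\,d_X^2\,d|h|\le C\int_{B_{x'}}U_x\,d\mu .
\]
On the rest of $V_x^c$ we have $|h|=\mu$. Thus \eqref{U} gives $\sum_x|\int_{V_x^c}K_x\,dh|\le CH^{-1/2}N$.

For the integrals over all of $\RR^3$, Fubini's theorem gives
\[
\sum_x\int K_x\,dh=\iint\cF[h](\xi)\,Z\,d\lambda\,d\tau,\qquad Z=\sum_xP_x(\xi)\,g_x\,\ee(\xi\cdot x).
\]
It remains to show that $\iint|Z|^2\le Cs$. The diagonal terms contribute $O(s)$. Consider a pair $x\ne x'$, ordered so that $w(x')\le w(x)$. Then $g_{x'}(\lambda,t+v/w(x))$ has bounded derivatives in $(\lambda,v)$ and can be absorbed into the amplitude in Lemma \ref{lem1}. The cross term is therefore at most $CU_x(x')$. Since $x'\notin V_x$ and $\mu(\{x'\})\ge N/s$, inequality \eqref{U} gives $\sum_{x\ne x'}U_x(x')\le4s$. This proves \eqref{basic}.

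\smallskip
\emph{Step 4: two choices of $P_x$.} First choose $K_x(x)$ and $\nabla K_x(x)$ of size at most $1$ with $K_x(x)\alpha_x=|\alpha_x|$ and $\nabla K_x(x)\cdot\beta_x=|\beta_x|$. Use Taylor's formula on $B_x$ and the bound $|K_x|\le C$ on $V_x\setminus B_x$. Then \eqref{basic} yields
\begin{equation}\label{one}
\sum_x(|\alpha_x|+|\beta_x|)\le CR+C\sqrt s\,\mathcal E+CH^{-1/2}N .
\end{equation}

Next let $P_x$ be a unimodular constant with $P_x\rho(\{x\})=|\rho(\{x\})|$, and put $q=\sum_x\mathbf 1_{V_x}K_x$. Then $\int q\,d\rho=\|\rho\|_1$, and $|q|\le1-c\,d_X^2$ by \eqref{peak}. Since $d_X^2|\hat\rho|=d_X^2|h|$,
\[
\|\rho\|_1+\operatorname{Re}\int q\,dh=\operatorname{Re}\int q\,d\hat\rho\le\|\hat\rho\|_1-cR .
\]
With \eqref{basic} this gives
\begin{equation}\label{two}
cR\le\|\hat\rho\|_1-\|\rho\|_1+C\sqrt s\,\mathcal E+CH^{-1/2}N .
\end{equation}
Combining \eqref{one} and \eqref{two}, we obtain
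\[
N\le C\big(\|\hat\rho\|_1-\|\rho\|_1\big)_++C\sqrt s\,\mathcal E+CH^{-1/2}N .
\]
The constants do not depend on $H$, so the last term is absorbed when $H$ is large. This proves \eqref{main}. The statements about BP follow because $\rho$ is feasible in \eqref{bp}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appE}

\begin{proof}
Let $J=\lceil20\Delta\rceil$ and
\[
\chi(u)=\Big(\frac{\sin(\pi u/(MJ))}{\pi u/(MJ)}\Big)^M .
\]
Then $0\le\chi\le1=\chi(0)$, and the Fourier transform $\hat\chi$ is supported in $[-1/(2J),1/(2J)]$. Define
\[
h=\sum_{n\in\ZZ^3}(-1)^{n_3}\chi(n_1)\chi(n_2)\chi(n_3)\,\delta_{\br_n},\qquad\br_n=\Delta\Big(\frac{n_1}{\cos\psi},\frac{n_2}{\cos\psi},\frac{n_3}{\sin\psi}\Big).
\]
The points $\br_n$ are at least $\Delta$ apart. With $\zeta=\nu\Delta(\cos\theta,\sin\theta,1)$ we have $\nu\bd\cdot\br_n=\zeta\cdot n$. Poisson summation gives
\[
\cA h(\nu,\theta)=\sum_{k\in\ZZ^2\times(\ZZ+\frac12)}\ \prod_{i=1}^3\hat\chi(\zeta_i-k_i).
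\]
The form $Q(k)=k_1^2+k_2^2-k_3^2$ vanishes at $\zeta$ and takes values in $\ZZ-1/4$ on the summation set. A nonzero term would have $|k_i-\zeta_i|\le1/(40\Delta)$ for all $i$, and hence
\[
|Q(k)|\le\frac{3(2\Delta+1)}{40\Delta}<\frac14 .
\]
This is impossible, so $\cA h=0$.

Let $\rho$ be the part of $h$ with $\max_i|n_i|\le MJ$, and let $\rho'=\rho-h$. Then $\cA\rho'=\cA\rho$. The scene $\rho$ has at most $(2MJ+1)^3\le(43M\Delta)^3$ targets, all within distance $C_\psi M\Delta^2$ of the origin. For $|u|\le J/2$ we have $\chi(u)\ge1-\pi^2/(24M)\ge3/4$. Therefore
\[
\sum_{|j|\le MJ}\chi(j)\ge\frac{3J}4,\qquad\sum_{|j|>MJ}\chi(j)\le2\int_{MJ}^\infty\Big(\frac{MJ}{\pi u}\Big)^Mdu\le4J\pi^{-M}.
\]
It follows that $\|\rho'\|_1/\|\rho\|_1\le(1+6\pi^{-M})^3-1\le20\pi^{-M}$. Finally, $|\cA\rho|\le\|\rho'\|_1$ and $\|\rho\|_1\le s$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appF}

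We use the following special case of \cite[Theorem 1.1]{BDJR}.

\begin{proposition}\label{bdjr}
There are absolute constants $C,c>0$ with the following property. Let $Z_1,\dots,Z_m$ be independent copies of a random vector $Z\in\CC^n$ whose entries have modulus at most $1$. Let $k\ge1$ and $m\ge Ck\log^2(2k)\log(en)$. With probability at least $1-2e^{-cm/k}$,
\[
\frac1m\sum_{i=1}^m|f\cdot Z_i|^2\ge\frac14\qquad\text{for all }f\in\CC^n\text{ with }\mathbb E|f\cdot Z|^2=1,\ \|f\|_1\le\sqrt k .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm3}]
We work in the original coordinates, where $\xi=\nu\bd(\theta)$ has $|\xi|\le1$. Let $h=\hat\rho-\rho$ and $N=N_X(h)$, and let $C_1$ be the constant in \eqref{main}. If $N\le2C_1(\|\hat\rho\|_1-\|\rho\|_1)_+$, there is nothing to prove. Otherwise Theorem \ref{thm1} gives
\begin{equation}\label{cone}
0<N\le2C_1\sqrt s\,\|\cA h\|_2 .
\end{equation}
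For $\br\in B_x$ and $y=\br-x$,
\[
\ee(-\xi\cdot\br)=\ee(-\xi\cdot x)(1-2\pi i\,\xi\cdot y)-4\pi^2(\xi\cdot y)^2\int_0^1(1-u)\,\ee(-\xi\cdot(x+uy))\,du .
\]
Integrate this against $h$ on each $B_x$, and add the part of $h$ outside these balls. We obtain
\[
\cF[h](\xi)=\sum_{|j|\le2}\xi^j\cF[h_j](\xi),\qquad\sum_j\|h_j\|_1\le CN,
\]
where $j$ is a multi-index and the measures $h_j$ are supported in $B(0,D)$.

Move the mass of each $h_j$ to the nearest points of a cubic grid of spacing $\ell=c_1/\sqrt s$. This changes the sum by at most $C\ell N$, uniformly for $|\xi|\le1$. By \eqref{cone}, the change is at most $\|\cA h\|_2/10$ if $c_1$ is a small constant. The new sum has the form $f\cdot Z(\xi)$, where $Z$ lists the functions $\xi^j\ee(-\xi\cdot\mathbf p)$ over $|j|\le2$ and the grid points $\mathbf p\in B(0,D+1)$. The vector $Z$ does not depend on the scene and has $n\le C(D\sqrt s)^3$ entries. Moreover,
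\[
\|f\|_1\le CN\le C_2\sqrt s\,\|f\cdot Z\|_2
\]
for a constant $C_2\ge1$.

On the event of Proposition \ref{bdjr} with $k=C_2^2s$, we therefore have
\[
\|\cA h\|_{(m)}\ge\tfrac12\|f\cdot Z\|_2-\tfrac1{10}\|\cA h\|_2\ge\tfrac13\|\cA h\|_2 .
\]
With \eqref{cone} this gives $N\le6C_1\sqrt s\,\|\cA h\|_{(m)}$.
\end{proof}

\end{document}
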